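# A Change of Basis for Sampling-Based Inner Product Search on Sparse Signed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-MIPS loses accuracy when positive and negative terms of an inner product cancel. Inner products survive a change of basis, but the amount of cancellation does not. This paper asks whether sparse data always admit a basis with almost no cancellation, for all queries at once. The answer changes between two and three nonzeros per item. With two nonzeros of arbitrary signs and magnitudes in dimension $d$, there is a basis that keeps the data sparse and has cancellation ratio $O(\log d\log\log d)$. With three, the ratio can be $\sqrt d$ up to logarithmic factors, as for dense data. The main step is a scaling theorem: the $\ell_1$ norm defined by any matrix with two nonzeros per row is, after a diagonal rescaling, within a factor $6$ of the total variation on an ordinary graph. The same method extends Räcke's optimal $O(\log d)$ oblivious routing to networks with arbitrary gains and losses.

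## 1 Introduction

In Maximum Inner Product Search (MIPS), the items are the rows of a matrix $H\in\mathbb R^{n\times d}$, and a query $w$ asks for the largest entry of $c=Hw$. The Sampling-MIPS algorithm of Ding, Yu and Hsieh (2019) draws pairs $(j,t)$ with probability $|w_th_{jt}|/S$, where
$$S=\sum_{j,t}|w_th_{jt}|.$$
Each draw takes constant time and adds the sign of $w_th_{jt}$ to a counter for item $j$.

The mass $S$ governs the accuracy. For non-negative data, $S=\|c\|_1$. For signed data it can be arbitrarily larger, as the item $(1,-1)$ and the query $(1,1+\varepsilon)$ show. Replacing $H$ by $HA$ and $w$ by $A^{-1}w$ preserves every score and changes $S$. Ding et al. recommend their method for sparse data, which suggests a question: *does sparsity allow a choice of coordinates in which signed data behave almost like non-negative data?*

I show that it does for two nonzeros per item and that it does not for three. The positive result has no dependence on $n$ or on the sizes of the entries.

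**Notations:** $H$ is *$k$-sparse* if each row has at most $k$ nonzeros. Zero rows are deleted. A *recoding of width $D$* consists of vectors $a_1,\dots,a_D\in\mathbb R^d$ and a rule that writes each query as $w=\sum_t\alpha_ta_t$. Running Sampling-MIPS on the columns $Ha_t$ with query $\alpha$ gives
$$S=\sum_t|\alpha_t|\,\|Ha_t\|_1 .$$
The *cancellation ratio* is the least $\kappa$ such that $S\le\kappa\|Hw\|_1$ for all $w$. For a graph with edge weights $b_{uv}$, write $G(y)=\sum b_{uv}|y_u-y_v|$, and let $\partial U=G(\mathbf 1_U)$ be the weight of a cut. The *coarea formula* is $G(y)=\int\partial\{y>s\}\,ds$.

## 2 Related Work

### 2.1 Sampling-based approaches

Sampling for inner product search goes back to Cohen and Lewis (1999). Later variants include those of Ballard et al. (2015) and Lorenzen and Pham (2019). I know of no work that optimizes such a sampler over all bases.

For 2-sparse matrices, Jiang, Kapralov, Li and Sidford (2025) report all entries with $|c_j|\ge\varepsilon$ in time $\tilde O(d+\|c\|_2^2/\varepsilon^2)$, with further factors polylogarithmic in the range of the entries. They cut the matrix into many separately scaled expanders. For the sole task of locating a large score, I do not improve their bound beyond logarithmic factors. The results here concern the $\ell_1$ geometry of the whole matrix under a single scaling.

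### 2.2 Well-conditioned bases

When $H$ has full column rank, the best ratio at width $d$ is the Banach–Mazur distance from its column space, with the $\ell_1$ norm, to $\ell_1^d$. An Auerbach basis, as used in $\ell_1$ regression (Dasgupta et al., 2009), gives $\kappa\le d$. Barvinok (2014) gives $\kappa=O(\sqrt d)$ at width $O(d)$. This is the best earlier bound I know at that width for general 2-sparse matrices.

### 2.3 Graphs and diagonal scaling

A *tree* for a connected graph is a laminar family of clusters containing the whole vertex set and all singletons. The tree edge above a cluster $C$ has capacity $\partial C$. The tree has *quality* $q$ if every vertex set $U$ can be separated from its complement by tree edges of total capacity at most $q\,\partial U$.

Räcke and Shah (2014) show that every weighted graph on $N$ vertices has a tree of height $O(\log N)$ and quality $O(\log N\log\log N)$. Their polynomial-time construction has quality $O(\log^{1.5}N\log\log N)$. Agassy, Dorfman and Kaplan (2026) give a faster construction. Any improvement in $q$ carries over to the ratios below.

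These results concern rows whose two entries are equal and opposite. In $\ell_2$, general 2-sparse rows reduce to this case, because $H^TH$ can be scaled to be diagonally dominant (Boman et al., 2005; Daitch and Spielman, 2008). Theorem 1 is an $\ell_1$ counterpart, which I have not seen elsewhere. Its core is a Hardy inequality. For $p>1$, such inequalities are classically derived from positive supersolutions (see Fischer, 2022, for graphs). At $p=1$, I use a fixed point instead.

## 3 Proposed Algorithm

The sampler itself is unchanged. Pre-processing constructs a basis, and each query is converted to that basis before sampling.

### 3.1 Items that are differences

First suppose the items are the weighted edges of a connected graph, so that $\|Hy\|_1=G(y)$. The basis is a weighted Haar system on a pruned tree.

Take a tree for the graph and keep its leaves and root. Working upward, keep any other cluster $C$ exactly when
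$$\partial C\le\tfrac12\sum_{C'}\partial C', \tag{1}$$
where $C'$ ranges over the maximal kept clusters strictly inside $C$. From now on, parents and children refer to the pruned tree.

For a leaf put $\bar y_{\{u\}}=y_u$. For a cluster $K$ with children $C$, define
$$\bar y_K=\frac{\sum_C\partial C\,\bar y_C}{\sum_C\partial C},\qquad \alpha_C=\partial C\,(\bar y_C-\bar y_K).$$
Choose one reference child $C^*$ of $K$. Every other child $C$ contributes the vector
$$\psi_C=\frac{\mathbf 1_C}{\partial C}-\frac{\mathbf 1_{C^*}}{\partial C^*}$$
with coefficient $\alpha_C$. If the graph is disconnected, treat each component in this way, and add the indicators of all components but one.

### 3.2 Handling arbitrary magnitudes and signs

Let $H$ be 2-sparse, let $\phi\in\mathbb R^d_{>0}$, and put $\Phi=\operatorname{diag}(\phi)$. Name the two features of item $j$ so that $|h_{ju_j}|\phi_{u_j}\ge|h_{jv_j}|\phi_{v_j}$. Define its *weight*, *defect* and *sign* by
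$$b_j=|h_{jv_j}|\phi_{v_j},\qquad g_j=|h_{ju_j}|\phi_{u_j}-b_j,\qquad \sigma_j=-\operatorname{sgn}(h_{ju_j}h_{jv_j}).$$
An item with one nonzero has $b_j=0$, and its $v_j$ and $\sigma_j$ are immaterial. For $w=\Phi x$,
$$c_j=\operatorname{sgn}(h_{ju_j})\big[b_j(x_{u_j}-\sigma_jx_{v_j})+g_jx_{u_j}\big]. \tag{2}$$
Set
$$P(x)=\sum_jb_j|x_{u_j}-\sigma_jx_{v_j}|,\qquad Q(x)=\sum_jg_j|x_{u_j}|.$$
By (2),
$$\|H\Phi x\|_1\le P(x)+Q(x),\qquad P(x)\le\|H\Phi x\|_1+Q(x). \tag{3}$$

A term of $Q$ is an edge to a ground vertex $0$ at which $x_0=0$. The difficulty is that the two terms in (2) may cancel each other. We therefore need one $\phi$ with $Q(x)=O(\|H\Phi x\|_1)$ for every $x$. After that, a suitable choice of signs for the features lets the items with $\sigma_j=-1$ be replaced by ground edges too.

**Algorithm 1: Pre-processing**

1. Choose the scaling $\Phi$ and the graph $G$ on $\{0,\dots,d\}$ given by Theorem 1.
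2. Build the vectors $\psi_t$ of Section 3.1 for $G$.
3. Put $a_t=\Phi\,(\psi_t(u)-\psi_t(0))_{u=1}^d$, and build an alias table for each nonzero column $|Ha_t|$.

**Algorithm 2: Query**

1. Compute the coefficients $\alpha$ of $(0,\Phi^{-1}w)$. $\quad\cdots O(d)$
2. Draw $B$ items by Sampling-MIPS with query $\alpha$. $\quad\cdots O(d+B)$
3. Score the drawn items from their original rows, and return the best. $\quad\cdots O(B)$

## 4 Mathematical Analysis

The proofs are in the supplementary materials. The first lemma explains why $S$ is the quantity to minimize.

**Lemma 1.** *Suppose $S>0$, and let $\hat c$ be $S/B$ times the vector of signed counters after $B$ draws. Then*
$$E\|\hat c-c\|_2^2=\frac{S^2-\|c\|_2^2}{B}.$$
*The probability that item $j$ is never drawn is at most $e^{-B|c_j|/S}$.*

**Lemma 2.** *Let $G$ have $N+1$ vertices, with a tree of quality $q$ for each component. The $N$ vectors of Section 3.1 form a basis modulo constants. The coefficients of $y$ can be computed in $O(N)$ time, and*
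$$\sum_t|\alpha_t|\,G(\psi_t)\le16q\,G(y).$$

**Lemma 3.** *For every 2-sparse $H$ there is $\phi>0$ such that $Q(x)\le\frac43\|H\Phi x\|_1$ for all $x$.*

**Theorem 1.** *For every 2-sparse $H$ there are an invertible diagonal matrix $\Phi$ and a graph $G$ on $\{0,\dots,d\}$ with non-negative weights such that*
$$\|H\Phi x\|_1\le G(0,x)\le6\,\|H\Phi x\|_1\qquad\text{for all }x\in\mathbb R^d.$$

**Theorem 2.** *Every 2-sparse $H$ has a recoding of width $d$ with*
$$\kappa=O(\log d\log\log d).$$
*The recoded database has $O(n\log d)$ nonzeros, and a query is converted in $O(d)$ time.*

By Lemma 1, if the largest score $c_m$ is nonzero, Algorithm 2 finds it with probability $1-\delta$ in time
$$O\Big(d+\log d\,\log\log d\cdot\frac{\|c\|_1}{|c_m|}\log\frac1\delta\Big).$$
Apart from the factor $\log d\log\log d$, this is the guarantee for non-negative data. A few dense features can also be allowed.

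**Corollary 1.** *If deleting $r\ge1$ columns makes $H$ 2-sparse, there is a recoding of width $d+O(r)$ with $\kappa=O(\sqrt r\log d\log\log d)$.*

A third nonzero in an arbitrary position has a very different effect.

**Theorem 3.** *For all large $d$ there is a 3-sparse $H$, with entries in $\{0,\pm1\}$ and $n\le d^2$, for which every recoding of width $D$ has*
$$\kappa=\Omega\left(\frac{\sqrt d}{\log d\,\sqrt{\log\log d\,\log D}}\right).$$

The bound allows nonlinear query rules. At polynomial width it matches the $O(\sqrt d)$ bound for dense data, up to logarithmic factors. By Lemma 1 it bounds the mean squared error of the recoded sampler from below. It is not a lower bound for other MIPS algorithms.

Theorems 1 and 2 are existence statements, since their proofs use Brouwer's theorem and an optimal choice of signs. Both steps can be avoided at a small cost.

**Theorem 4.** *Let $H$ be rational and 2-sparse. In polynomial time, plus the construction of trees of quality $q$ and height $\ell$ for one graph on $2d+1$ vertices, one can compute a recoding of width $2d$ with $\kappa=O(q\log n)$. It has $O(n\ell)$ nonzeros, and a query is converted in $O(d)$ time.*

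## 5 Conclusion

With two nonzeros per item, all but a polylogarithmic factor of the cancellation in Sampling-MIPS comes from the choice of coordinates. With three, the worst case is essentially that of dense data. The exact logarithmic factors are not determined here, and no experiments were run.

## 6 Supplementary Materials

### 6.1 Proofs

#### 6.1.1 Proof of Lemma 1

The estimate $\hat c$ is the average of $B$ independent vectors of the form $\pm Se_j$. Each has mean $c$ and squared norm $S^2$, which gives the identity. A draw selects item $j$ with probability $\sum_t|\alpha_t(Ha_t)_j|/S\ge|c_j|/S$, which gives the second claim. □

#### 6.1.2 Proof of Lemma 2

Component indicators have $G=0$, so it suffices to treat a connected graph. The numbers $\alpha_C$ sum to zero over the children of any cluster. Telescoping from the root therefore gives
$$y-\bar y_{\rm root}\mathbf 1=\sum_C\alpha_C\frac{\mathbf 1_C}{\partial C}=\sum_{C\text{ not a reference child}}\alpha_C\psi_C.$$
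A tree with $N+1$ leaves has exactly $N$ non-reference children, so the $\psi_C$ form a basis modulo constants. One upward pass computes the coefficients. Also $G(\psi_C)\le2$.

It remains to show that the seminorm $\Lambda(y)=\sum_C|\alpha_C|$, summed over all kept non-root clusters, is at most $8q\,G(y)$. Note that $\Lambda$ vanishes on constants.

Let $y=\mathbf 1_C$ for a kept non-root cluster $C$, with ancestors $C=C_0,C_1,\dots$, and put $m_i=\partial C_i\,\bar y_{C_i}$. Only children of $C_1,C_2,\dots$ have nonzero coefficients. The children $C'$ of $C_{i+1}$ contribute at most
$$\sum_{C'}\partial C'\,\bar y_{C'}+\bar y_{C_{i+1}}\sum_{C'}\partial C'=2m_i .$$
By (1), $m_{i+1}\le m_i/2$. Since $m_0=\partial C$, we get $\Lambda(\mathbf 1_C)\le4\,\partial C$.

A discarded cluster $C$ violates (1), so it is a disjoint union of kept clusters whose cuts total less than $2\,\partial C$. Hence $\Lambda(\mathbf 1_C)\le8\,\partial C$ for every cluster of the original tree.

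Now take any vertex set $U$. A minimum cut separating it in the original tree expresses $\mathbf 1_U$ as a constant plus $\sum\pm\mathbf 1_C$, with one term for each cut edge. Thus $\Lambda(\mathbf 1_U)\le8q\,\partial U$. Up to a constant, $y$ is the integral of the indicators of its level sets, so the coarea formula gives $\Lambda(y)\le8q\,G(y)$. □

#### 6.1.3 Proof of Lemma 3

Obtain $H_0$ from $H$ by changing signs of entries so that each row with two nonzeros has one of each sign. Put $f(z)=\|H_0z\|_1$. Then
$$f(|w|)\le\|Hw\|_1,\qquad f(\phi)=\sum_jg_j. \tag{4}$$

Join two features if some item uses both. Different components can be treated separately, so assume there is only one.

Suppose first that $f(z)=0$ for some nonzero $z\ge0$. Positivity of $z$ propagates along the items, so $z>0$. Taking $\phi=z$ gives $Q=0$ by (4). Call this the degenerate case.

Otherwise $f(z)\ge\mu\|z\|_1$ on the non-negative orthant, for some $\mu>0$. Let
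$$\Omega=\Big\{\omega:\ \sum_u\omega_u=1,\ \ \omega_u\ge\frac1{4d}\text{ for all }u\Big\},$$
and for $\omega\in\Omega$ define
$$\Psi_\omega(z)=f(z)-\sum_u\omega_u\ln z_u\qquad(z>0).$$
This function is strictly convex. It tends to infinity, uniformly in $\omega$, as $z$ approaches infinity or the boundary of the orthant. It therefore has a unique minimizer $\phi=\phi(\omega)$, which stays in a fixed compact subset of the open orthant and depends continuously on $\omega$.

Minimality along the ray through $\phi$ gives $f(\phi)=1$. For $z\ge0$ and $s>0$, minimality and the triangle inequality give
$$0\le\Psi_\omega(\phi+sz)-\Psi_\omega(\phi)\le sf(z)-\sum_u\omega_u\ln(1+sz_u/\phi_u).$$
Dividing by $s$ and letting $s\to0$ yields
$$\sum_u\omega_uz_u/\phi_u\le f(z)\qquad(z\ge0). \tag{5}$$

We now choose $\omega$ to dominate the defects of its own minimizer. The total defect at feature $u$ is
$$\Delta_u(\phi)=\sum_{j:\,u_j=u}g_j=\sum_j\Big(|h_{ju}|\phi_u-\sum_{v\ne u}|h_{jv}|\phi_v\Big)_+ .$$
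It is continuous in $\phi$, and $\sum_u\Delta_u(\phi(\omega))=f(\phi(\omega))=1$. So
$$\omega\longmapsto\tfrac34\Delta(\phi(\omega))+\tfrac1{4d}\mathbf 1$$
maps $\Omega$ continuously into itself. Brouwer's theorem gives a fixed point, at which $\Delta\le\frac43\omega$. Applying (5) with $z=\Phi|x|$, and then (4), we obtain
$$Q(x)=\sum_u\Delta_u|x_u|\le\tfrac43\sum_u\omega_u|x_u|\le\tfrac43f(\Phi|x|)\le\tfrac43\|H\Phi x\|_1.\qquad\square$$

#### 6.1.4 Proof of Theorem 1

Take $\phi$ from Lemma 3. To handle signs, use the standard switching argument for signed graphs. Choose $s\in\{\pm1\}^d$ minimizing $P(s)$, and replace $\Phi$ by $\Phi\operatorname{diag}(s)$. This replaces $\sigma_j$ by $\sigma_js_{u_j}s_{v_j}$. It preserves (3) and Lemma 3, and now $\mathbf 1$ minimizes $P$ over sign vectors.

Let $E^\pm=\{j:\sigma_j=\pm1\}$. Flipping the signs on a set $U$ cannot decrease $P(\mathbf 1)$. Hence every cut carries at most as much weight from $E^-$ as from $E^+$. By the coarea formula,
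$$\sum_{j\in E^-}b_j|x_{u_j}-x_{v_j}|\le\sum_{j\in E^+}b_j|x_{u_j}-x_{v_j}|\le P(x). \tag{6}$$

Define the graph by
$$G(0,x)=\sum_{j\in E^+}b_j|x_{u_j}-x_{v_j}|+\sum_{j\in E^-}b_j\big(|x_{u_j}|+|x_{v_j}|\big)+Q(x).$$
Then $G(0,x)\ge P(x)+Q(x)\ge\|H\Phi x\|_1$. For the other direction, use $|x_u|+|x_v|\le|x_u+x_v|+|x_u-x_v|$, followed by (6), (3) and Lemma 3:
$$G(0,x)\le2P(x)+Q(x)\le2\|H\Phi x\|_1+3Q(x)\le6\|H\Phi x\|_1.\qquad\square$$

#### 6.1.5 Proof of Theorem 2

Run Algorithm 1 with Räcke–Shah trees of quality $q=O(\log d\log\log d)$ and height $\ell=O(\log d)$. For a query $w$, put $y=(0,\Phi^{-1}w)$. Since $y=\sum_t\alpha_t\psi_t$ modulo constants, we have $w=\sum_t\alpha_ta_t$.

Adding a constant does not change $G$, so Theorem 1 gives $\|Ha_t\|_1\le G(\psi_t)$. By Lemma 2 and Theorem 1,
$$S\le16q\,G(y)\le96q\,\|Hw\|_1.$$

For sparsity, let $n_C$ count the items $j$ for which $\{0,u_j,v_j\}$ meets $C$. Each vertex lies in at most $\ell$ non-root clusters, so $\sum_Cn_C\le3n\ell$. Choose each reference child to minimize $n_C$ among its siblings. The column of $\psi_C$ then has at most $n_C+n_{C^*}\le2n_C$ nonzeros. Columns of component indicators are zero. The total is at most $6n\ell$. □

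#### 6.1.6 Proof of Corollary 1

We use the following result of Barvinok (2014). The unit ball of any $r$-dimensional normed space contains $O(r)$ points whose symmetric convex hull contains $\Omega(1/\sqrt r)$ times the ball.

Let $F$ be the span of the $d-r$ sparse coordinates, and give $\mathbb R^d/F$ the quotient of the seminorm $\|Hw\|_1$. Apply Barvinok's result to this quotient, adding a basis of any null directions at zero cost. Lift the resulting points to vectors $z_i$ of least seminorm. Every query can then be written as
$$w=\sum_i\beta_iz_i+w',\qquad w'\in F,\qquad\sum_i|\beta_i|\,\|Hz_i\|_1=O(\sqrt r)\|Hw\|_1.$$
The triangle inequality gives $\|Hw'\|_1=O(\sqrt r)\|Hw\|_1$. Expand $w'$ by Theorem 2. □

#### 6.1.7 Proof of Theorem 3

The construction uses the familiar encoding of a linear circuit by equations in three variables. Let $N=2^k$ be largest with $N(k+1)\le d$, so that $N=\Theta(d/\log d)$. Factor the $\pm1$ Walsh–Hadamard matrix as $W=F_k\cdots F_1$, where each $F_i$ has two entries $\pm1$ in every row and column.

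Talagrand (1998), building on work of Bourgain, shows that there is a set $I\subseteq\{1,\dots,N\}$ with $|I|=\Omega(N)$ such that every $y$ supported on $I$ satisfies
$$\|y\|_2\le\frac\rho N\|Wy\|_1,\qquad\rho=O\big(\sqrt{\log N\log\log N}\big). \tag{7}$$

Divide $N(k+1)$ of the features into blocks $w^0,\dots,w^k\in\mathbb R^N$, leaving the others unused. The items are these linear forms:

- each coordinate of $w^k$, once;
- each coordinate of $w^i-F_iw^{i-1}$ for $1\le i\le k$, repeated $N$ times;
- each coordinate of $w^0$ outside $I$, repeated $N$ times.

There are at most $N+Nd\le d^2$ items, all 3-sparse. Let $y(w)$ agree with $w^0$ on $I$ and vanish elsewhere. Then
$$w^k-Wy(w)=W\big(w^0-y(w)\big)+\sum_{i=1}^kF_k\cdots F_{i+1}\big(w^i-F_iw^{i-1}\big).$$
Any product of at most $k$ of the $F_i$ has $\ell_1\to\ell_1$ norm at most $N$. Therefore
$$\|Wy(w)\|_1\le\|Hw\|_1\qquad\text{for all }w. \tag{8}$$

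Fix a recoding $a_1,\dots,a_D$. By Hoeffding's inequality and a union bound, some $y\in\{\pm1\}^I$ satisfies
$$|\langle y,y(a_t)\rangle|\le\sqrt{2\ln(4D)}\,\|y(a_t)\|_2\qquad\text{for all }t.$$
Take the query with $w^0=y$ and $w^i=F_iw^{i-1}$. Only the first group of items can have nonzero scores, so
$$0<\|Hw\|_1=\|Wy\|_1\le N\sqrt{|I|}.$$
For any expansion $w=\sum_t\alpha_ta_t$, inequalities (7) and (8) give
$$|I|=\sum_t\alpha_t\langle y,y(a_t)\rangle\le\sqrt{2\ln(4D)}\,\frac\rho N\,S.$$
Hence $\kappa\ge\sqrt{|I|}\big/\big(\rho\sqrt{2\ln(4D)}\big)$, which is the stated bound. □

#### 6.1.8 Proof of Theorem 4

*Scaling.* Assume $n\ge2$. Let $k=\lceil\ln n\rceil+1$, $p=k/(k-1)$, and $\mathcal E(z)=\frac1p\|H_0z\|_p^p$. We claim that any $\phi>0$ with $\nabla\mathcal E(\phi)\ge0$ coordinatewise satisfies
$$Q(x)\le ek\,\|H\Phi x\|_1. \tag{9}$$
The argument adapts the logarithmic Caccioppoli inequality (Lindqvist, 1986).

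Orient the rows of $H_0$ so that $H_0\phi=g\ge0$. For $x\ge0$, put $\gamma_j=g_jx_{u_j}$ and $y=H_0\Phi x$, so that $y_j=\gamma_j+b_j(x_{u_j}-x_{v_j})$. Pair $\nabla\mathcal E(\phi)$ with the vector $(\phi_ux_u^p)_u$, and use $x_u^p-x_v^p\le px_u^{p-1}(x_u-x_v)$:
$$0\le\sum_jg_j^{p-1}\big[g_jx_{u_j}^p+b_j(x_{u_j}^p-x_{v_j}^p)\big]\le\sum_j\gamma_j^{p-1}\big[py_j-(p-1)\gamma_j\big].$$
Hölder's inequality gives $\|\gamma\|_p\le k\|y\|_p$. Thus
$$Q(x)=\|\gamma\|_1\le n^{1/k}k\|y\|_1\le ek\,f(\Phi x).$$
For general $x$, apply this to $|x|$ and use (4). This proves (9).

*Computing $\phi$.* Work in one component. The degenerate case is detected and solved by linear programming. Otherwise, the minimizer $\phi^*$ of $\mathcal E(z)-\sum_u\ln z_u$ satisfies
$$\nabla\mathcal E(\phi^*)=(1/\phi_u^*)_u>0,\qquad\|H_0\phi^*\|_p^p=d.$$
Write "poly" for a polynomial in the input length. The best constant $\mu$ in Section 6.1.3 is the value of a linear program, so $\mu\ge2^{-\rm poly}$. The second identity then gives $\phi^*_u\le2^{\rm poly}$, and the first gives $\phi^*_u\ge2^{-\rm poly}$.

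On a box of this size the objective is $2^{-\rm poly}$-strongly convex, and $\nabla\mathcal E$ is Hölder continuous with exponent $1/(k-1)$ and constant $2^{\rm poly}$. Minimizing to accuracy $2^{-\rm poly}$ by the ellipsoid method therefore yields a rational $\phi>0$ with $\nabla\mathcal E(\phi)\ge0$.

*Signs.* Use the double cover, as in Gremban (1996). Let $\tilde G$ have vertices $0,\pm1,\dots,\pm d$. Item $j$ contributes:

- the edges $\{u_j,\sigma_jv_j\}$ and $\{-u_j,-\sigma_jv_j\}$, each of weight $b_j/2$;
- the edges $\{u_j,0\}$ and $\{-u_j,0\}$, each of weight $g_j/2$.

Let $Jx$ take the value $0$ at vertex $0$ and $\pm x_u$ at $\pm u$. Let $(\pi y)_u=(y_u-y_{-u})/2$. Then $\pi J=I$, $\pi$ annihilates constants, and by (2),
$$\tilde G(Jx)=P(x)+Q(x),\qquad\|H\Phi\pi y\|_1\le\tilde G(y).$$
Apply Lemma 2 to $\tilde G$. Put $a_t=\Phi\pi\psi_t$, and use the coefficients of $Jx$ for the query $w=\Phi x$. By (3) and (9),
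$$S\le16q\,\big(P(x)+Q(x)\big)\le16q\,(1+2ek)\,\|Hw\|_1.$$
Nonzeros are counted as in Section 6.1.5, with $\{\pm u_j,\pm v_j\}$ in place of $\{0,u_j,v_j\}$. □

### 6.2 Extension to oblivious routing with gains

A 2-sparse $H$ is the capacity-scaled incidence matrix of an undirected network whose edges multiply the flow crossing them by arbitrary factors. A flow $y\in\mathbb R^n$ meets the demand $H^Ty$. Simultaneous flows $y^1,y^2,\dots$ have congestion $\big\|\sum_i|y^i|\big\|_\infty$.

**Theorem 5.** *For every 2-sparse $H$ there is a matrix $R$ with $HRH=H$ and $\|HR\|_{1\to1}=O(\log d)$.*

To see what this gives, route each demand $\beta$ by the flow $R^T\beta$, without regard to the other demands. If $\beta^i=H^Ty^i$, this flow is $(HR)^Ty^i$, and it meets $\beta^i$. The total congestion is at most $\|HR\|_{1\to1}$ times that of the $y^i$. So the routing is $O(\log d)$-competitive, whatever the gains. This order is optimal already for grids without gains (Bartal and Leonardi, 1997; Maggs et al., 1997).

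*Proof.* All operator norms below are $\ell_1\to\ell_1$. Take $\phi$ from Lemma 3. We first construct a matrix $Z$ with
$$ZH\Phi x=(g_jx_{u_j})_j,\qquad\|Z\|\le\tfrac43.$$
Work in one component. In the degenerate case take $Z=0$.

Otherwise, the optimality condition for $\Psi_\omega$ gives $\eta\in[-1,1]^n$ with $\Phi H_0^T\eta=\omega$. Flip rows of $H_0$ so that $\eta\ge0$. Define $T_{uj}=\eta_j\operatorname{sgn}(h_{ju})$ if $(H_0)_{ju}>0$, and $T_{uj}=0$ otherwise. Each row of $H_0$ has at most one positive entry, so $\|T\|\le1$. The square matrix $M=TH\Phi$ satisfies
$$M_{uu}-\sum_{v\ne u}|M_{vu}|\ \ge\ \sum_j\eta_j(H_0)_{ju}\phi_u=\omega_u.$$
Hence $\|Mx\|_1\ge\sum_u\omega_u|x_u|\ge\frac34Q(x)$, and $M$ is invertible. The map $Zc=\big(g_j(M^{-1}Tc)_{u_j}\big)_j$ has the required properties.

Let $\Gamma$ be the weighted incidence matrix of the double cover $\tilde G$ of Section 6.1.8, built from this $\phi$. By (2), the entries of $\Gamma Jx$ can be recovered linearly from $c=H\Phi x$ and $Zc$. This gives a matrix $X$ with
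$$\Gamma J=XH\Phi,\qquad\|X\|\le1+2\|Z\|<4.$$
Also by (2), entry $j$ of $H\Phi\pi y$ is a signed sum of the four entries of $\Gamma y$ that belong to item $j$. This gives a matrix $Y$ with
$$H\Phi\pi=Y\Gamma,\qquad\|Y\|\le1.$$

Räcke (2008) gives an $O(\log d)$-competitive oblivious routing for the ordinary graph $\tilde G$. It is a convex combination of tree routings, and so it is linear. Apply it with one demand per edge, of size equal to that edge's capacity. The result is a matrix $R_\Gamma$ with $\Gamma R_\Gamma\Gamma=\Gamma$ and $\|\Gamma R_\Gamma\|=O(\log d)$.

Set $R=\Phi\pi R_\Gamma X$. Then $HR=Y\Gamma R_\Gamma X$ has norm $O(\log d)$, and
$$HRH\Phi=Y\Gamma R_\Gamma\Gamma J=Y\Gamma J=H\Phi\pi J=H\Phi.$$
Since $\Phi$ is invertible, $HRH=H$. □
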